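# Optimal Kronecker-Sum Approximation by Counting Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Online training of recurrent networks needs gradient estimates that are compact, unbiased and accurate. Benzing et al. (2019) proved that their algorithm OK has the least variance among all unbiased Kronecker-Sum approximations of a given size. More generally, they constructed a minimum-variance unbiased low-rank approximator of any matrix. The construction has since been simplified, but the simplest optimality proof we know of still rests on the Eckart–Young theorem. We prove both results from the singular value decomposition and the rank–nullity theorem. The lower bound becomes a single chain of inequalities, and it holds even when the rank is bounded only in expectation.

## 1. Introduction

Real Time Recurrent Learning (Williams & Zipser, 1989) computes untruncated gradients online, but it maintains a matrix that is too large for practical use. Tallec & Ollivier (2017) and Mujika et al. (2018) therefore replace this matrix by a compressed random one with the correct mean. Benzing et al. (2019) determined how little noise such a compression step can add. The heart of their work is a question about matrices: among all random matrices of rank at most $r$ with mean $C$, which has the smallest variance?

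We give a short proof of their answer. Raise the small singular values of $C$ to a common level $\tau$, and call the result $T$. For a random matrix with mean $C$, minimizing the variance is the same as minimizing the mean squared distance to $T$. Every dimension of the row space of $T$ that a matrix annihilates adds at least $\tau^2$ to its squared distance from $T$. Deleting a raised direction from $T$ adds exactly $\tau^2$. So it is enough to delete raised directions at random, with the frequencies that bring the mean back to $C$.

The matrix $T$ and the approximators are known. Our contribution is to replace the spectral part of the optimality proof by this dimension count. The same count handles rectangular matrices and Kronecker-Sums directly, and it identifies all minimizers.

## 2. Related Work

Benzing et al. (2019) obtain their lower bound by a duality argument: they shift the target to $T$ and apply the theorem of Eckart & Young (1936). We keep their shift. To attain the bound, they build a projection with prescribed diagonal by induction and plane rotations, and randomize it with signs.

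The closest later work is by Barnes et al. (2025). They retain that lower bound and attain it by systematic sampling (Madow, 1949) of singular components. Our Algorithm 2 is their sampler, written in terms of the deleted components. For vectors, this sampler and its threshold appear in Fearnhead & Clifford (2003). Wang et al. (2018) sample singular components independently, under a budget on their expected number.

Bakong et al. (2026) give a different proof of the matrix theorem, based on Jensen's inequality, convex functions of singular values and weak majorization. Liu (2026) treats the broader question of which bounds on the second-moment matrix an unbiased low-rank approximator can satisfy.

We also use classical ideas. Rearranging Kronecker products into rank-one matrices is due to Van Loan & Pitsianis (1993). Testing a low-rank matrix on a vector in its kernel is the textbook route to best approximation in the spectral norm (Golub & Van Loan, 1996). Certifying a random rounding by a sphere with no admissible point inside is familiar from Delaunay triangulations (Rajan, 1994; Pagès & Wilbertz, 2012).

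## 3. Unbiased Approximations and their Optimality

In this section, we state the results, outline the argument, specify the algorithms and compare with earlier proofs. Complete proofs are in the appendix.

Throughout, $r\ge1$ is an integer and $\|\cdot\|$ is the Frobenius norm. A random matrix $Y$ is an *unbiased approximator* of $C$ if $\mathrm E[Y]=C$. Its variance is $\mathrm{Var}[Y]=\mathrm E\|Y-C\|^2$. Statements about values of random matrices are meant with probability one.

**Definition 1.** Fix two matrix shapes, together called the *format*. An *$r$-Kronecker-Sum* is a sum $\sum_{t=1}^r u_t\otimes A_t$ in which the $u_t$ have the first shape and the $A_t$ the second.

The following are the two theorems of Benzing et al. (2019).

**Theorem 1.** *On input an $(r+1)$-Kronecker-Sum $G$, the algorithm OK returns a random $r$-Kronecker-Sum $G'$ with mean $G$. No random $r$-Kronecker-Sum of that format with mean $G$ has smaller variance.*

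**Theorem 2.** *For every $C\in\mathbb R^{m\times n}$ and $r\le\min\{m,n\}$, there is an explicit $C'$ that minimizes the variance among unbiased approximators of $C$ of rank at most $r$. It can be sampled within the asymptotic runtime of a singular value decomposition (SVD) of $C$.*

### 3.1. Outline of the Proof

Suppose that $C$ has rank $N>r$. Take a compact SVD $C=UDV^T$, so that $U$ and $V$ have $N$ orthonormal columns and $D=\mathrm{diag}(d_1,\dots,d_N)$ with all $d_i>0$. Choose a *level* $\tau>0$ such that

$$
q_i:=\max\{0,\,1-d_i/\tau\}\qquad\text{satisfy}\qquad \sum_{i=1}^N q_i=N-r. \tag{1}
$$

A level exists, because the sum moves continuously from $0$ towards $N$ as $\tau$ grows. Put

$$
\Delta:=D+\tau\,\mathrm{diag}(q)=\mathrm{diag}\bigl(\max\{d_i,\tau\}\bigr),\qquad T:=U\Delta V^T. \tag{2}
$$

Both theorems are instances of the next statement.

**Theorem 3.** *In this setting:*

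*(a) Every unbiased approximator $Y$ of $C$ with $\mathrm E[\operatorname{rank}Y]\le r$ satisfies*
$$\mathrm{Var}[Y]\ge\tau^2\sum_{i=1}^N q_i(1-q_i).$$

*(b) Let $Q\in\mathbb R^{N\times N}$ be a random orthogonal projection of rank $N-r$ with $\mathrm E[Q]=\mathrm{diag}(q)$. Then $C'=U(\Delta-\tau Q)V^T$ is an unbiased approximator of $C$ of rank at most $r$ that attains this bound.*

Part (a) is the dimension count from the introduction. For Theorem 1, we check that OK uses $Q=ww^T$, where $w_i=\pm\sqrt{q_i}$ with independent signs. For Theorem 2, we take $Q$ diagonal.

### 3.2. Details of the Algorithms

Algorithm 1 restates OK. In the original pseudo-code, the sum that defines the index in Step 3 stops at $d_r$. This is a misprint: the accompanying proof includes $d_{r+1}$, and so do we.

> **Algorithm 1: OK** (Benzing et al., 2019)
>
> **Input:** $G=\sum_{t=1}^{r+1}u_t\otimes A_t$.
>
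> 1. Take orthonormal bases $(v_i)$ of $\mathrm{span}\{u_t\}$ and $(B_j)$ of $\mathrm{span}\{A_t\}$, padded with zeros to length $r+1$ if necessary. Set $M_{ij}=\sum_t\langle v_i,u_t\rangle\langle B_j,A_t\rangle$, so that $G=\sum_{i,j}M_{ij}\,v_i\otimes B_j$.
> 2. Compute an SVD $M=U_0DV_0^T$ with singular values $d_1\ge\dots\ge d_{r+1}\ge0$.
> 3. Let $\ell\le r$ be the least $i$ with $(r-i+1)d_i\le d_i+\dots+d_{r+1}$. Set $k=r-\ell+1$ and $\tau=(d_\ell+\dots+d_{r+1})/k$.
> 4. If $\tau=0$, set $Z=0\in\mathbb R^{(k+1)\times k}$. Otherwise, extend $z_0=\bigl(\sqrt{1-d_i/\tau}\bigr)_{i=\ell}^{r+1}$ to an orthonormal basis $z_0,\dots,z_k$ of $\mathbb R^{k+1}$, draw a diagonal matrix $S$ of independent uniform signs, and set $Z=\sqrt\tau\,(Sz_1,\dots,Sz_k)$.
> 5. Form the block-diagonal matrix $F=\mathrm{diag}(\sqrt{d_1},\dots,\sqrt{d_{\ell-1}},Z)$. Set $L'=U_0F$ and $R'=V_0F$.
>
> **Output:** $G'=\sum_{t=1}^r\bigl(\sum_iL'_{it}v_i\bigr)\otimes\bigl(\sum_jR'_{jt}B_j\bigr)$.

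> **Algorithm 2: Systematic deletion** (after Barnes et al., 2025)
>
> **Input:** $C\in\mathbb R^{m\times n}$ and $r$.
>
> 1. Compute a compact SVD $C=UDV^T$. If $N=\operatorname{rank}C\le r$, return $C$.
> 2. Compute $\tau,q,\Delta$ from (1) and (2). Set $c_0=0$ and $c_i=q_1+\dots+q_i$.
> 3. Draw $\xi$ uniformly from $[0,1)$ and set $b_i=\lfloor c_i+\xi\rfloor-\lfloor c_{i-1}+\xi\rfloor$.
>
> **Output:** $C'=U\bigl(\Delta-\tau\,\mathrm{diag}(b)\bigr)V^T$.

### 3.3. Comparison

Table 1 lists what each proof of Theorem 2 uses beyond the SVD.

*Table 1. Ingredients of the proofs.*

| Proof | Lower bound | Construction |
|---|---|---|
| Benzing et al. (2019) | shift, split of the ordered spectrum, Eckart–Young | induction with rotations, random signs |
| Barnes et al. (2025) | shift, split of the ordered spectrum, Eckart–Young | systematic sampling |
| Bakong et al. (2026) | Jensen, convex spectral functions, weak majorization | convex program, fixed-size sampling |
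| This paper | shift, rank–nullity | systematic sampling |

The main saving over Barnes et al. is the Eckart–Young theorem. In the Frobenius norm, that theorem has to weigh unequal singular values against each other, which is usually done by interlacing or a trace maximum principle. The present problem needs only that no entry on the diagonal of $\Delta$ is below $\tau$, and this holds by definition. Consequently, our proof of Theorem 2 neither orders the singular values nor analyses a cut-off index. The index $\ell$ appears in the proof of Theorem 1 only because OK is written in terms of it.

The count also applies to competitors with arbitrary row and column spaces. This removes the step in the original proof of Theorem 1 that first confines competitors to the spans of the input factors.

As an example, let $C=\mathrm{diag}(9,3,1)$ and $r=2$. Then $\tau=4$ and $T=\mathrm{diag}(9,4,4)$. A matrix of rank at most $2$ annihilates a unit vector, so its squared distance to $T$ is at least $16$. Since $\|C-T\|^2=10$, the variance is at least $6$. This value is attained by $\mathrm{diag}(9,0,4)$ with probability $1/4$ and $\mathrm{diag}(9,4,0)$ with probability $3/4$.

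## 4. Conclusions

The optimality of OK and the general low-rank theorem have a common elementary reason. Once the small singular values are raised to $\tau$, each lost dimension costs at least $\tau^2$, and both algorithms pay exactly this amount. Because the bound is linear in the rank, allowing the rank to fluctuate around $r$ cannot reduce the variance.

## Appendix A. Proofs

Section A.2 derives Theorem 1 from Theorem 3. Section A.3, which can be read first, proves Theorems 3 and 2. Section A.4 adds the cases of equality and is not needed for the theorems.

### A.1. Preliminaries

We use two basic properties of the Frobenius norm. First, $\|UXV^T\|=\|X\|$ when $U$ and $V$ have orthonormal columns. Second, $\|X\|^2=\sum_j\|Xy_j\|^2$ for every orthonormal basis $(y_j)$. Hence $\|X\|^2\ge\sum_j\|Xy_j\|^2$ for every orthonormal family, with equality exactly when $X$ vanishes on its orthogonal complement.

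### A.2. Proof of Theorem 1

By Step 5, $G'=\sum_{i,j}(U_0FF^TV_0^T)_{ij}\,v_i\otimes B_j$, so we compute $FF^T$. If $\tau=0$, then $FF^T=D$ and $G'=G$, which is optimal. Assume $\tau>0$, and define $q$ and $\Delta$ by the formulas in (1) and (2), with $N=r+1$.

The inequality of Step 3 at $i=\ell$ says that $d_\ell\le\tau$. If $\ell>1$, its failure at $i=\ell-1$ says that $(k+1)d_{\ell-1}>d_{\ell-1}+k\tau$, that is, $d_{\ell-1}>\tau$. Therefore

$$\sum_iq_i=\sum_{i=\ell}^{r+1}(1-d_i/\tau)=(k+1)-k=1.$$

So $\tau$ satisfies (1), and $z_0$ is a unit vector.

Let $w$ be the vector $Sz_0$ preceded by $\ell-1$ zeros. Its entries are $\pm\sqrt{q_i}$ with independent uniform signs, so $Q=ww^T$ is an orthogonal projection of rank one with mean $\mathrm{diag}(q)$. Since $Sz_0,\dots,Sz_k$ is an orthonormal basis, $ZZ^T=\tau\bigl(I-(Sz_0)(Sz_0)^T\bigr)$. Hence

$$FF^T=\Delta-\tau Q.$$

If $d_{r+1}=0$, then $q=(0,\dots,0,1)$ and $Q=\mathrm{diag}(q)$, so again $FF^T=D$ and $G'=G$.

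Otherwise $M$ is invertible, so no padding occurred in Step 1. The matrices $U=(\mathrm{vec}\,v_1,\dots,\mathrm{vec}\,v_{r+1})U_0$ and $V=(\mathrm{vec}\,B_1,\dots,\mathrm{vec}\,B_{r+1})V_0$ then have orthonormal columns. A fixed rearrangement of entries turns every product $u\otimes A$ of the given format into $\mathrm{vec}(u)\,\mathrm{vec}(A)^T$. It preserves unbiasedness and variance, and it turns $r$-Kronecker-Sums into matrices of rank at most $r$. It turns $G$ into $UDV^T$ and $G'$ into $U(\Delta-\tau Q)V^T$. Theorem 3 now gives the claim. ∎

### A.3. Proofs of Theorems 3 and 2

#### The Optimality Condition

*Proof of Theorem 3.* (a) Since $Y-C$ has mean zero, expanding the square gives

$$
\mathrm E\|Y-T\|^2=\mathrm{Var}[Y]+\|C-T\|^2=\mathrm{Var}[Y]+\tau^2\sum_iq_i^2. \tag{3}
$$

Fix a value of $Y$, and let $(x_j)$ be an orthonormal basis of $\ker(YV)\subseteq\mathbb R^N$. By rank–nullity, it has at least $N-\operatorname{rank}Y$ elements. The vectors $Vx_j$ are orthonormal, and the diagonal entries of $\Delta$ are at least $\tau$. Thus

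$$
\|Y-T\|^2\;\ge\;\sum_j\|(Y-T)Vx_j\|^2\;=\;\sum_j\|\Delta x_j\|^2\;\ge\;\tau^2\,(N-\operatorname{rank}Y). \tag{4}
$$

Taking expectations gives $\mathrm E\|Y-T\|^2\ge\tau^2(N-r)=\tau^2\sum_iq_i$, and (3) yields the bound.

(b) By (2), $\mathrm E[C']=C$. Also $\|C'-T\|^2=\tau^2\|Q\|^2=\tau^2(N-r)$, so $C'$ attains the bound by (3).

It remains to check the rank. If $d_i>\tau$, then $\mathrm E\|Qe_i\|^2=\mathrm E[Q_{ii}]=q_i=0$, so the $i$-th row and column of $Q$ vanish. All other diagonal entries of $\Delta$ equal $\tau$. Hence $\Delta Q=\tau Q=\tau Q^2$. So $\Delta-\tau Q$ annihilates the range of $Q$, which has dimension $N-r$, and $\operatorname{rank}C'\le r$. ∎

#### Construction of the Projection

*Proof of Theorem 2.* Consider Algorithm 2. If $N\le r$, its output has variance zero. Otherwise, the numbers $b_i=\lfloor c_i+\xi\rfloor-\lfloor c_{i-1}+\xi\rfloor$ have three properties:

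- $b_i\in\{0,1\}$, because $0\le q_i<1$.
- $\sum_ib_i=N-r$, because the sum telescopes and $c_N=N-r$ is an integer.
- $\mathrm E[b_i]=q_i$, because $\mathrm E\lfloor x+\xi\rfloor=x$ for every real $x$.

So Theorem 3 applies with $Q=\mathrm{diag}(b)$, and the output is optimal.

For the runtime, note that the sum in (1) is piecewise linear in $1/\tau$, with breakpoints $1/d_i$. Evaluating it at zero and at the breakpoints, and then interpolating, finds $\tau$ in $O(N^2)$ operations. Sampling $b$ takes $O(N)$ operations, and multiplying out $C'$ takes $O(mnr)$. All of this is within the $O(mn\min\{m,n\})$ cost of the SVD. ∎

### A.4. Cases of Equality

The same chain of inequalities recovers the equality condition of Benzing et al. (2019), in the following form.

**Observation 1.** *In the setting of Theorem 3, every minimum-variance unbiased approximator $Y$ of rank at most $r$ has the form given in part (b).*

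*Proof.* Attaining the bound forces $\operatorname{rank}Y=r$ and equality throughout (4). Let $Q$ be the orthogonal projection onto $\ker(YV)$.

Equality in the last step of (4) gives $\operatorname{rank}Q=N-r$ and $\|\Delta x_j\|=\tau$ for all $j$. As $\Delta$ is diagonal with entries at least $\tau$, this implies $\Delta x_j=\tau x_j$, so $\Delta Q=\tau Q$. Equality in the first step gives

$$Y-T=(Y-T)VQV^T=-U\Delta QV^T=-\tau\,UQV^T.$$

Hence $Y=U(\Delta-\tau Q)V^T$. Taking expectations and using (2) shows that $\mathrm E[Q]=\mathrm{diag}(q)$. ∎
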